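# The exponential ramp of free fermions for every Dyson index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the many-body spectral form factor $K(t)$ of non-interacting fermions whose $N$ single-particle levels form a $\beta$-ensemble. For the Gaussian ensemble and every $\beta>0$, we prove that $\ln K(t)$ equals an explicit slope term plus $\frac{4}{\pi\beta}t\ln(N/t)$, with error $O(t+\ln N)$ uniformly in $1\le t\le N$. For $t$ proportional to $N$, every $\beta>0$ and every real-analytic potential of superlogarithmic growth, we prove that $N^{-1}\ln K$ converges to the integral of a universal function of the local density of states. We compute this function in the orthogonal and symplectic classes, which settles a scaling conjecture of Flynn, Vidmar and Ikeda. For the Gaussian orthogonal ensemble of even size, we show that the plateau is reached only at $t\sim N^{3/2}$.

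A Fermi gas in a chaotic medium is integrable, but its many-body spectrum remembers the repulsion between single-particle levels. Liao, Vikram and Galitski [1] found that this memory appears as an exponential ramp in the spectral form factor (SFF). For the Gaussian unitary ensemble (GUE) they derived approximations in three time windows, and they argued that the main features hold throughout the unitary class. Winer, Jian and Swingle [2] obtained a ramp exponent of order $t\ln(N/t)$ for Majorana fermions by a saddle-point calculation. Higher moments were considered in Ref. [3].

The closest exact results are those of Flynn, Vidmar and Ikeda [4,5], who solved the circular unitary ensemble at integer times. For the circular orthogonal and symplectic ensembles, they conjectured from transfer-matrix data that $N^{-1}\ln K$ becomes a function of $t/N$, and they left that function undetermined. At fixed $t$ the problem belongs to Fisher–Hartwig theory; see Ref. [6] for the GUE and Refs. [7,8] for circular $\beta$-ensembles. Those results concern a fixed number of singularities, whereas the ramp involves a number proportional to $t$.

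In this work we determine the growth of the ramp rigorously for every Dyson index, and we prove its universality at times of order $N$. Neither proof uses determinantal structure.

*Model*— The single-particle levels $x_1,\dots,x_N$ have joint density proportional to

$$\prod_{i<j}|x_i-x_j|^\beta\,\exp\Big[-\frac{\beta N}{2}\sum_jV(x_j)\Big].\tag{1}$$

We call $V$ *admissible* if it is continuous, $V(x)/\ln|x|\to\infty$ as $|x|\to\infty$, and its equilibrium measure has a continuous density $\rho$ for which $\{\rho>0\}$ is a finite union of intervals. Every real-analytic $V$ with this growth is admissible [9], including multi-cut and critical potentials. The Gaussian ensemble has $V=x^2/2$ and $\rho=\sqrt{4-x^2}/2\pi$.

Let $\hat H=\sum_j(x_j-\mu)\hat f_j^\dagger\hat f_j$ and $Z(it)=\operatorname{Tr}e^{-it\hat H}$. For $\sigma>0$ define

$$K(t)=\big\langle|Z(it)|^{2\sigma}\big\rangle=\Big\langle\prod_jw\big(t(x_j-\mu)\big)\Big\rangle,\qquad w(\theta)=|1+e^{i\theta}|^{2\sigma}.\tag{2}$$

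The SFF is the case $\sigma=1$. If each level is a Kramers doublet, as in the symplectic class, the SFF is the case $\sigma=2$.

For integer $t\ge1$ we write $K^\circ(t)=\langle\prod_jw(t\theta_j)\rangle$ for the same average in the circular ensemble, whose density is proportional to $\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|^\beta$.

*Results*— The first theorem describes the slope and the early ramp.

**Theorem 1.** *Fix $\beta,\sigma>0$ and take the Gaussian ensemble. Uniformly in $\mu\in\mathbb R$ and $1\le t\le N$,*

$$\ln K(t)=NS(t)+\frac{4\sigma^2}{\pi\beta}\,t\ln\frac Nt+O(t+\ln N),\tag{3}$$

*where, with $J_1$ the Bessel function,*

$$S(t)=\int\rho(x)\ln w\big(t(x-\mu)\big)dx=2\sigma\sum_{p\ge1}(-1)^{p-1}\frac{J_1(2pt)}{p^2t}\cos(p\mu t).$$

The second theorem takes over when $t$ is of order $N$.

**Theorem 2.** *For all $\beta,\sigma>0$ there is a function $\Phi_{\beta,\sigma}$ on $[0,\infty)$, locally bounded, continuous on $(0,\infty)$ and zero at $0$, with the following properties as $N\to\infty$.*

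*(a) If $t$ is an integer and $N/t\to n\in(0,\infty)$, then $t^{-1}\ln K^\circ(t)\to\Phi_{\beta,\sigma}(n)$.*

*(b) If $V$ is admissible and $t/N\to\tau\in(0,\infty)$, then, uniformly in $\mu$,*

$$\frac1N\ln K(t)\longrightarrow\frac{\tau}{2\pi}\int\Phi_{\beta,\sigma}\Big(\frac{2\pi\rho(x)}{\tau}\Big)dx.\tag{4}$$

For the SFF of the three Wigner–Dyson classes, $\Phi$ is explicit. Let $\Lambda_k=\{-\frac{k-1}2,\dots,\frac{k-1}2\}$ be the set of $k$ unit-spaced points centred at zero. For an integer $q\ge0$ and $|c|<\frac12$, put $M=q+2$ and

$$\begin{aligned}
D_1(q,c)&=\frac{M^2(M^2-1)}{36}\cdot\frac{M^2-1-12c^2}{(M-1)^2-4c^2},\qquad D_2(q,c)=(q+1)^2,\\
D_4(q,c)&=M\Big(\frac{(M-1)^2}{4}-c^2\Big)\sum_{k\in\Lambda_M\setminus\{0\}}\frac{k^2}{k^2-c^2}.
\end{aligned}\tag{5}$$

**Theorem 3.** *Let $(\beta,\sigma)$ be $(1,1)$, $(2,1)$ or $(4,2)$, with $N$ even if $\beta=1$. Put $d=2$ if $\beta=4$ and $d=1$ otherwise. For integer $t\ge1$, write $dN=qt+r$ with $0\le r<t$. Then*

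$$K^\circ(t)^2=\prod_{j\in\Lambda_r}D_\beta(q+1,j/t)\prod_{j\in\Lambda_{t-r}}D_\beta(q,j/t),\tag{6}$$

*and*

$$\Phi_{\beta,\sigma}(n)=\sum_{q\ge0}\int_0^{(1-|dn-q|)_+/2}\ln D_\beta(q,c)\,dc.\tag{7}$$

The case $\beta=2$ of Theorem 3 is the result of Refs. [4,5]. There $\Phi$ is the linear interpolation of $\ln(1+n)$ between integers. The other two cases give the scaling functions sought in Ref. [4].

The last theorem locates the plateau in the Gaussian orthogonal ensemble (GOE).

**Theorem 4.** *Take the Gaussian ensemble with $\beta=\sigma=1$, and fix $\delta>0$. For large even $N$, uniformly in $\mu$ and $t\ge N^{1+\delta}$,*

$$\ln\frac{K(t)}{2^N}=-\frac{N^2(N-1)}{16t^2}+O\Big(\frac{N^5}{t^4}\Big).\tag{8}$$

*In particular, $2^{-N}K(uN^{3/2})\to e^{-1/(16u^2)}$ along even $N$, for every $u>0$.*

*Details of calculation*— The weight in Eq. (2) has about $2t/\pi$ zeros inside the Gaussian spectrum. For Theorem 1 we move them to height $\eta$ in the complex plane and lower them together from $\eta=1/t$ to $\eta=1/N$. In the loop equation, the action of each zero on itself produces the logarithm in Eq. (3). The action of the other zeros is a discrete Hilbert transform, whose total effect is $O(t)$.

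For Theorem 2 we regard Eq. (2) as the partition function of a log-gas in a periodic potential. We cut the gas into cells whose boundaries carry little energy. Conversely, we glue independent cells together using thin neutralizing margins. Both bounds give the same cell free energy, on the line and on the circle. Theorems 3 and 4 follow from Pfaffian formulas. Complete proofs are in the Supplemental Material.

*Discussion*— Since $S(t)=O(t^{-3/2})$, the second term of Eq. (3) dominates throughout $(N/\ln N)^{2/5}\ll t\ll N$. Its coefficient is $2/\pi$ for the unitary SFF and $4/\pi$ for the orthogonal and symplectic ones. For the GUE, this replaces the approximate exponent $\frac t4\ln N$ of Ref. [1] by $\frac{2t}{\pi}\ln(N/t)$, which has the form predicted in Ref. [2].

Equations (4) and (7) give the rest of the ramp. For example, for the GUE at $\tau\ge1$ the limit is

$$\ln2-\frac{\ln(4/3)}{2\pi}\int_{-2}^2\big(\sqrt{4-x^2}-\tau\big)_+dx .$$

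As $\tau\uparrow2$, the deficit from $\ln2$ exceeds that of the late-time approximation in Ref. [1] by the factor $4\ln(4/3)\approx1.15$.

The end of the ramp depends on the symmetry class. For admissible $V$, the limit in Eq. (4) equals $\ln2$ for $\tau\ge2\pi\max\rho$ in the unitary class. It equals $\ln6$ for $\tau\ge4\pi\max\rho$ in the symplectic class. In the orthogonal class,

$$\Phi_{1,1}(n)=n\ln2+\int_0^{n/2}\ln\frac{1-3c^2/2}{1-c^2}\,dc<n\ln2\qquad(0<n\le1).$$

Thus $K(\tau N)$ remains exponentially smaller than $2^N$ for every fixed $\tau\ge2\pi\max\rho$. Theorem 4 shows when this deficit disappears in the GOE.

We do not determine the $O(t)$ term in Eq. (3), the subexponential factors in Eq. (4), or a closed form of $\Phi$ for general $\beta$. Our universality statement concerns the ensembles (1), and does not include Wigner matrices or Anderson models.

---

# Supplemental Material

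Sections I–IV prove Theorems 1–4 in that order. Auxiliary notation is local to each section.

## I. Loop equation approach

Tilting the measure and applying a loop equation goes back to Johansson [10]. We take from Bourgade, Mody and Pain [11] the idea of estimating moments of the polynomial $P$ below. The additional task here is to sum over a growing number of zeros.

Constants depend only on $\beta$ and $\sigma$. They remain valid if $\sigma$ is replaced by any smaller nonnegative number.

### A. The regularized weight

Put $a_k=\mu+(2k+1)\pi/t$ and $z_k=a_k+i\eta$ for $k\in\mathbb Z$, and let

$$f_\eta(x)=\sigma\ln|1+e^{it(x-\mu+i\eta)}|^2 .$$

This function has mean zero over a period, and $|f_\eta'|\le\sigma t/\sinh(t\eta)\le\sigma/\eta$. The product formula for the cosine gives

$$f_\eta+\sigma t\eta-f_0=\sigma\sum_k\ln\Big(1+\frac{\eta^2}{(x-a_k)^2}\Big),\qquad f_\eta'=\sigma\sum_k\Big(\frac1{x-z_k}+\frac1{x-\bar z_k}\Big),\tag{S1}$$

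with symmetric summation. Define

$$G(\eta)=\ln\big\langle e^{\sum_jf_\eta(x_j)}\big\rangle-N\int f_\eta\rho .$$

We must estimate $G(0)=\ln K-NS$.

Assume for now that $1/N\le\eta\le1/t$, and put $\epsilon=1/(N\eta)\le1$. Let $\mathbb E$ denote expectation in the ensemble reweighted by $e^{\sum f_\eta(x_j)}$, and let $\|\cdot\|$ be its $L^2$ norm. Set

$$s(z)=\frac1N\sum_j\frac1{x_j-z},\qquad m(z)=\int\frac{\rho(x)\,dx}{x-z},\qquad\Delta=s-m.$$

By Eq. (S1),

$$G'(\eta)=2\sigma N\sum_k\mathbb E\operatorname{Im}\Delta(z_k).\tag{S2}$$

There is a constant $A\ge20$ such that, in the reweighted ensemble,

$$\mathbb P\big(\max_j|x_j|>r\big)\le e^{-cNr^2}\qquad(r\ge A/2).\tag{S3}$$

Without reweighting, this follows from the tridiagonal model [12]. Its entries are $(\beta N)^{-1/2}$ times $\mathcal N(0,2)$ and $\chi_{\beta j}$ variables with $j<N$, and its norm is at most three times its largest entry in modulus.

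With reweighting, order the levels. The density is that of the Gaussian ensemble shifted by $2\sigma/\beta$, multiplied by the decreasing function $\prod_je^{f_\eta(x_j)-\sigma Nx_j}$. The shifted density is log-supermodular, because each factor $(x_j-x_i)_+^\beta$ is. Increasing functions are positively correlated under such a density [13]. The largest level is therefore stochastically smaller than in the shifted ensemble. The smallest level is treated symmetrically, and Eq. (S3) follows.

### B. The loop equation

For $\operatorname{Im}z>0$ let $\kappa=2m+z=\sqrt{z^2-4}$ and

$$P=s^2+zs+1=\Delta(\Delta+\kappa).$$

We have $\operatorname{Im}(\Delta+\kappa)=\operatorname{Im}(s+m+z)\ge|\operatorname{Im}\Delta|$. Also, one of $|\Delta|$ and $|\Delta+\kappa|$ is at least $|\kappa|/2$, and $(2s+z)^2=\kappa^2+4P$. Hence

$$|\operatorname{Im}\Delta|\le\min\big(2|P|/|\kappa|,\,|P|^{1/2}\big),\qquad|2s+z|\le|\kappa|+2|P|^{1/2}.\tag{S4}$$

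If $|\operatorname{Re}z|\le2$, then $\operatorname{Re}\kappa^2\le0$, so $|\Delta+\kappa|\ge\frac12\operatorname{Im}\kappa\ge|\kappa|/3$. In that case

$$|\Delta|^2\le\min\big(9|P|^2/|\kappa|^2,\,4|P|\big).\tag{S5}$$

Integrating by parts along the vector field $\big((x_j-z)^{-1}\big)_j$ gives, for $F=1$ or $F=\bar P$,

$$\mathbb E[FP]=\mathbb E[FR]+\frac{2}{\beta N^2}\mathbb E\sum_j\frac{\partial_jF}{x_j-z},\qquad R=\Big(1-\frac2\beta\Big)\frac{s'}N+\frac2{\beta N^2}\sum_j\frac{f_\eta'(x_j)}{x_j-z}.\tag{S6}$$

This is valid for every $\beta>0$, since the density is absolutely continuous with integrable gradient.

We use Eq. (S6) at the points

$$z=a_k+\omega,\qquad|\operatorname{Re}\omega|\le\pi\eta,\qquad\eta/2\le\operatorname{Im}\omega\le2\eta .$$

Here $\omega$ is the same for all $k$, and all bounds are uniform in $\omega$. Note that $|x-z|\asymp|x-z_k|$ for real $x$. By partial fractions, the zeros with index $l\ne k$ contribute to $R$ the term

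$$Y_k=\frac{2\sigma}{\beta N}\sum_{l\ne k}\Big[\frac{s(z_l)-s(z)}{z_l-z}+\frac{\overline{s(z_l)}-s(z)}{\bar z_l-z}\Big].$$

The remainder satisfies $|R-Y_k|\le C\epsilon\operatorname{Im}s(z)$. Write $v_k=\|Y_k\|$.

Take $F=\bar P$ in Eq. (S6). The last term is at most $C\epsilon^2\mathbb E[|2s+z|\operatorname{Im}s]$ in modulus. Since $\operatorname{Im}s\le|2s+z|$, Cauchy–Schwarz gives

$$\|P\|^2\le Cv_k^2+C\epsilon^2\,\mathbb E\big[|2s+z|\operatorname{Im}s\big].\tag{S7}$$

By Eq. (S4) and $\operatorname{Im}m\le|\kappa|$, we have $|2s+z|\operatorname{Im}s\le C(|\kappa|\operatorname{Im}m+|P|)$. Solving the resulting quadratic inequality yields

$$\|P\|\le C\big(v_k+\epsilon\sqrt{|\kappa|\operatorname{Im}m}+\epsilon^2\big).\tag{S8}$$

The minimum in Eq. (S4) is an increasing, concave and subadditive function of $|P|$. Therefore

$$\mathbb E|\operatorname{Im}\Delta|\le C(\epsilon+v_k/|\kappa|).\tag{S9}$$

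### C. Interaction between the zeros

Call $k$ *far* if $|a_k|>A$. For such $k$, split according to whether $\max|x_j|\le|a_k|/2$, and use Eq. (S3) and $|s|\le2N$. This gives

$$\mathbb E|s|^4\le\frac C{a_k^4},\qquad\mathbb E\operatorname{Im}s\le\frac{C\eta}{a_k^2},\qquad\mathbb E\big[|2s+z|\operatorname{Im}s\big]\le\frac{C\eta}{|a_k|}.\tag{S10}$$

In particular, $\Sigma=\sum_k\mathbb E|s(z_k)|^4$ is finite.

Both kernels in $Y_k$ equal $\frac{t}{2\pi(l-k)}+O\big(t(l-k)^{-2}\big)$. Moreover $|s(z)-s(z_k)|\le C\operatorname{Im}s(z_k)$, so $|s(z)|\le C|s(z_k)|$. By M. Riesz's theorem, the kernel $1/(l-k)$ defines a bounded operator on $\ell^4(\mathbb Z)$. Consequently

$$\sum_kv_k^4\le C(t/N)^4\,\Sigma .$$

There are $O(t)$ indices that are not far. For these, Eqs. (S4) and (S8) give $\mathbb E|s|^4\le C(1+v_k^2)$. Taking $\omega=i\eta$ and summing, we obtain $\Sigma\le Ct+C\sqrt{t\Sigma}$. Hence

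$$\Sigma\le Ct,\qquad\sum_kv_k^4\le Ct\,(t/N)^4.\tag{S11}$$

### D. Summation over the zeros

Call $k$ an *edge* index if $\big||a_k|-2\big|\le8/t$. Call it *inner* if $|a_k|<2-8/t$, and *outer* if $2+8/t<|a_k|\le A$. There are $O(1)$ edge indices and $2t/\pi+O(1)$ inner ones.

For non-edge indices, $|\kappa(z)|\asymp\kappa_k:=|a_k^2-4|^{1/2}$, and $\sum\kappa_k^{-4/3}\le Ct$. Hölder's inequality and Eq. (S11) give

$$\sum_{\text{non-edge}}\frac{v_k}{\kappa_k}\le\frac{Ct^2}N,\qquad\sum_{\text{inner, outer}}\frac1{\kappa_k}\le Ct.\tag{S12}$$

We bound the indices that are not inner as follows.

- For an edge index, use Eq. (S9) with $|\kappa|^2\ge\eta$ and $v_k\le Ct^{5/4}/N$.
- For an outer index, the square-root vanishing of $\rho$ gives $|\kappa|\operatorname{Im}m\le C\eta$. Thus $\mathbb E|\operatorname{Im}\Delta|\le C(v_k+\epsilon\sqrt\eta+\epsilon^2)/\kappa_k$.
- For a far index, Eqs. (S7) and (S10) give $\mathbb E|\operatorname{Im}\Delta|\le C(v_k+\epsilon\sqrt{\eta/|a_k|})/\kappa_k$.

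Summing these bounds,

$$N\sum_{\text{not inner}}\mathbb E|\operatorname{Im}\Delta(a_k+\omega)|\le C\,e(\eta),\qquad e(\eta)=t^2+\frac1\eta+\frac{t^{5/4}}{\sqrt\eta}+\frac t{N\eta^2}.\tag{S13}$$

Now let $k$ be inner and $z=z_k$. Let $\bar v_k$ be the average of $v_k$ over the circle $|\omega-i\eta|=\eta/2$; it also obeys Eq. (S12). We claim that

$$\Big|\mathbb E\operatorname{Im}\Delta(z_k)+\frac{\sigma\epsilon}\beta\Big|\le C\Big(\frac{\epsilon^2+v_k+\bar v_k}{\kappa_k}+\frac1{N\kappa_k^2}\Big).\tag{S14}$$

If $\epsilon>\kappa_k$, this follows from Eq. (S9). Suppose $\epsilon\le\kappa_k$. Equation (S6) with $F=1$ reads

$$\kappa\,\mathbb E\Delta=\frac{2\sigma\epsilon}\beta\,\mathbb E\operatorname{Im}s+\Big(1+\frac{2\sigma-2}\beta\Big)\frac{\mathbb Es'}N+\mathbb EY_k-\mathbb E\Delta^2 .$$

Here $\|P\|\le C(v_k+\epsilon\kappa_k)$. Use the first bound in Eq. (S5) if $v_k\le\epsilon\kappa_k$, and the second otherwise. In both cases $\mathbb E|\Delta|^2\le C(\epsilon^2+v_k)$.

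Next, $|m'|=|m/\kappa|\le1/|\kappa|$. The gradient estimate for the harmonic function $\operatorname{Im}\Delta$, together with Eq. (S9), gives

$$N^{-1}\mathbb E|\Delta'(z_k)|\le C\epsilon(\epsilon+\bar v_k/\kappa_k)\le C(\epsilon^2+\bar v_k).$$

Likewise $\epsilon\,\mathbb E|\operatorname{Im}\Delta|\le C(\epsilon^2+v_k)$. Up to the error in Eq. (S14), $\mathbb E\operatorname{Im}\Delta$ therefore equals

$$\frac{2\sigma\epsilon}\beta\operatorname{Im}m\,\operatorname{Im}\frac1\kappa=-\frac{\sigma\epsilon}\beta\Big(1-\frac{(\operatorname{Re}\kappa)^2+\eta\operatorname{Im}\kappa}{|\kappa|^2}\Big).$$

Finally, $(\operatorname{Re}\kappa)^2\le|\operatorname{Re}\kappa\operatorname{Im}\kappa|=|a_k|\eta$. The correction is thus $O(1/(N\kappa_k^2))$, which proves Eq. (S14).

### E. Results

For inner indices $\kappa_k^{-2}\le Ct$. Equations (S2) and (S12)–(S14) now give

$$G'(\eta)=-\frac{4\sigma^2t}{\pi\beta\eta}+O\big(e(\eta)\big).$$

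Integrating,

$$G(1/N)=G(1/t)+\frac{4\sigma^2}{\pi\beta}\,t\ln\frac Nt+O(t+\ln N).\tag{S15}$$

It remains to treat the two endpoints.

*The endpoint $\eta=1/t$.* The function $f_{1/t}$ is the Poisson smoothing of $f_{1/(2t)}$ at height $1/(2t)$. Hence

$$\partial_\sigma G(1/t)=\frac N{\pi\sigma}\int f_{1/(2t)}(x)\,\mathbb E\operatorname{Im}\Delta\Big(x+\frac i{2t}\Big)dx,\qquad|f_{1/(2t)}|\le C\sigma .$$

Write $x=a_k+u$ with $|u|\le\pi/t$. For each $u$, Eqs. (S9), (S12) and (S13) give $N\sum_k\mathbb E|\operatorname{Im}\Delta|\le Ct^2$. Thus $|\partial_\sigma G(1/t)|\le Ct$. Integrating from $\sigma=0$ gives $G(1/t)=O(t)$.

*The endpoint $\eta=1/N$.* The periodic function $f_\eta+\sigma t\eta-f_0$ is nonnegative and has mean $\sigma t\eta$. It follows that $N\int|f_\eta-f_0|\rho\le Ct$ and $G(0)\le G(\eta)+Ct$.

For the reverse inequality, translate all levels by $u$:

$$K=\Big\langle\exp\Big[\sum_jf_0(x_j+u)-\frac{\beta Nu}2\sum_jx_j-\frac{\beta N^2u^2}4\Big]\Big\rangle .$$

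Average over $|u|\le\eta$ and apply Jensen's inequality. This gives $K\ge e^{-\beta/4}\langle e^{\sum\tilde f(x_j)}\rangle$, where $\tilde f(x)$ is the average of $f_0(x+u)$. By Eq. (S1) and $|f_\eta''|\le2\sigma\sum_k|x-z_k|^{-2}$,

$$\tilde f(x)\ge f_\eta(x)-C\eta^2\sum_k|x-z_k|^{-2}.$$

A second application of Jensen's inequality gives

$$G(0)\ge G(\eta)-Ct-C\sum_k\mathbb E\operatorname{Im}s(z_k).$$

The last sum is $O(t)$, by Eq. (S10) for far indices and by $\Sigma\le Ct$ for the others. With Eq. (S15), this proves Eq. (3). The series for $S(t)$ follows from the Fourier series of $\ln w$ and $\int\rho\,e^{itx}dx=J_1(2t)/t$. ∎

## II. Cell decomposition approach

Choosing good boundaries and then screening is the strategy of Sandier and Serfaty [14] and of Leblé and Serfaty [15]. Averaging over partitions is in the spirit of Graf and Schenker [16]. We give a direct one-dimensional version that keeps track of the phase of the periodic weight.

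### A. The energy

We rescale so that the weight has period one.

- On the line, put $T=t/2\pi$, $y=Tx$, $X=\mathbb R$, $b(y)=N\rho(y/T)/T$ and $b_0(x)=2\pi\rho(x)/\tau$.
- On the circle, put $T=t$, $y=T\theta/2\pi$, $X=\mathbb R/T\mathbb Z$, $b=N/T$ and $b_0=n$ on $[0,1]$.

In both cases $T\asymp N$, and $b(Tx)\to b_0(x)$ uniformly. Fix $\bar b>\max b_0$. Let $W(y)$ be either the rescaled weight, with arbitrary phase, or the constant $1$. Constants may depend on $\beta,\sigma,V,\bar b$ and $\tau$, but not on the phase.

Define $h$ by $dh=\sum_j\delta_{y_j}-b\,dy$. On the line take $h(-\infty)=0$. On the circle regard $h$ as a periodic function on $\mathbb R$. Put

$$d(r)=\int_X\big(h(y+r)-h(y)\big)^2dy,\qquad\mathcal E=\int_1^\infty\frac{d(r)}{r^2}dr,\qquad g(u)=\int_0^1\frac{(r-|u|)_+}{r^2}dr .$$

The function $g$ is nonnegative, supported in $[-1,1]$, and has integral one. Averaging $d(r)\le2d(r+r')+2d(r')$ over $r'\in[1,2]$ gives

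$$d(r)\le C\mathcal E\qquad(0\le r\le1).\tag{S16}$$

Define the nonnegative energy $U=\sum_{i\ne j}g(y_i-y_j)+\mathcal E$, with distances measured in $X$.

On the line, $d(r)=\iint(r-|y-y'|)_+\,dh\,dh$. For $R>|u|$ we have

$$-\ln|u|=\int_0^R\frac{(r-|u|)_+}{r^2}dr-\ln R+1-\frac{|u|}R .$$

Integrate this against $dh\,dh$ off the diagonal, where the total mass is $-N$, and let $R\to\infty$. The result is

$$-\iint_{y\ne y'}\ln|y-y'|\,dh\,dh=U-2\Gamma+\text{const},\qquad\Gamma=\int(g*b)\,dh .$$

By the equilibrium conditions, $\zeta(x)=V(x)-2\int\ln|x-x'|\rho(x')dx'-\text{const}$ is nonnegative and vanishes on the support of $\rho$. Hence $K=\mathcal Z[W]/\mathcal Z[1]$, where

$$\mathcal Z[W]=\frac1{N!}\int_{X^N}\exp\Big[-\frac\beta2\Big(U-2\Gamma+N\sum_j\zeta(y_j/T)\Big)\Big]\prod_jW(y_j)\,dy_j .\tag{S17}$$

The same formula gives $K^\circ$, with $\Gamma=\zeta=0$. Indeed, periodize $(r-|u|)_+$ and integrate its $k$-th Fourier coefficient, $k\neq0$, against $dr/r^2$ over $(0,\infty)$. The result is $1/(2|k|)$, which is the coefficient of $-\ln|2\sin(\pi u/T)|$.

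On the line $|\Gamma|\le CN$. Moreover, for every fixed $M$,

$$\Gamma=o(N)\quad\text{uniformly on }\{\mathcal E\le MT\}.\tag{S18}$$

To see this, approximate $b_0$ uniformly by a smooth, compactly supported $\phi$. Since $\int\phi'=0$, integration by parts, Cauchy–Schwarz and Eq. (S16) give

$$\Big|\int\phi(y/T)\,dh\Big|^2\le C_\phi T^{-2}\int_0^{C_\phi T}d(r)\,dr\le C'_\phi\,\mathcal E .$$

The approximation changes $\Gamma$ by at most $2N(\|b_0-\phi\|_\infty+o(1))$, which proves Eq. (S18).

### B. The cell free energy

For a cell $I=[p,q)$ of integer length $\ell\ge2$, define

$$U_I=\sum_{i\ne j:\,y_i,y_j\in I}g(y_i-y_j)+\iint_{y,y'\in I,\ y'-y>1}\frac{(h(y')-h(y))^2}{(y'-y)^2}\,dy\,dy',$$

$$B_I=\int_I\Big[\frac{(h(y)-h(p))^2}{1+y-p}+\frac{(h(y)-h(q))^2}{1+q-y}\Big]dy .$$

Both depend only on the particles and the background inside $I$. The charge $D_I=h(q)-h(p)$ satisfies $D_I^2\le4B_I$. For a constant background $b\ge0$ and $\lambda\ge1$, set

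$$Q_{\ell,\lambda}(b)=\sup_a\sum_{k\ge0}\frac1{k!}\int_{[0,\ell)^k}e^{-\frac\beta2(U_I+\lambda B_I)}\prod_jW(y_j+a)\,dy_j,$$

$$F_W(b)=\lim_{\lambda\to\infty}\limsup_{\ell\to\infty}\frac1\ell\ln Q_{\ell,\lambda}(b).$$

The limit in $\lambda$ is decreasing. The $k$-th term of $Q$ is at most

$$\frac{(\ell\|W\|_\infty)^k}{k!}\,e^{-\beta(k-b\ell)^2/8}.\tag{S19}$$

Thus $Q_{\ell,\lambda}$ is continuous in $b$, and $\ell^{-1}\ln Q_{\ell,\lambda}\le\|W\|_\infty$. At $b=0$ the empty configuration contributes $1$, and Eq. (S19) gives $F_W(0)=0$.

We will use the following *filling rule*. Let $0\le\nu\le2\bar b$ be a density of integer total mass, with distribution function $\mathcal N$. Place the $j$-th particle anywhere in

$$J_j=\{y:\ \nu(y)>0,\ j-\tfrac23\le\mathcal N(y)\le j-\tfrac13\}.$$

The counting function then differs from $\mathcal N$ by at most one. The particles are at least $1/(3\bar b)$ apart, so their $g$-energy is bounded per particle. Also $|J_j|\ge1/(6\bar b)$. If $J_j$ consists of boundedly many intervals, then $\int_{J_j}W\ge c$, because $W$ is continuous and periodic with isolated zeros.

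Filling a cell in this way with $\lfloor b\ell\rfloor$ particles gives $U_I\le C\ell$ and $B_I\le C\ln\ell$. Hence $|F_W|\le C$ on $[0,\bar b]$.

We now prove that $F_W$ is continuous on $(0,\infty)$ and that

$$\frac1T\ln\mathcal Z[W]\longrightarrow\int F_W(b_0(x))\,dx.\tag{S20}$$

Theorem 2 then follows with $\Phi_{\beta,\sigma}=F_W-F_1$.

### C. Upper bound

The configurations with $\mathcal E>MT$ contribute at most $e^{(C-\beta M/2)T}$ to Eq. (S17). For large fixed $M$ they can be discarded.

On the line, choose $A\ge3$ so that $(-A,A)$ contains the support of $\rho$ and $\zeta(x)\ge\ln|x|$ outside it. Partition the line into cells of length $\ell$ with a uniformly random offset, and keep those meeting $[-AT,AT]$. On the circle, take $\lfloor T/\ell\rfloor$ consecutive cells starting at a uniform point. In both cases $U\ge\sum_IU_I$, and the average of $\sum_IB_I$ is at most

$$\frac2\ell\int_0^\ell\frac{d(r)}{1+r}\,dr .$$

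By Eq. (S16), the sum of this expression over all dyadic $\ell$ is at most $C\mathcal E$. Choose $\ell$ uniformly from $2^{J+1},\dots,2^{2J}$. On $\{\mathcal E\le MT\}$, the average of $\sum_IB_I$ is then at most $CMT/J$. Jensen's inequality gives

$$e^{-\beta U/2}\le e^{C\lambda MT/J}\ \operatorname{Avg}\prod_Ie^{-\frac\beta2(U_I+\lambda B_I)} .$$

Fix $J$ and $\lambda$. Replacing $b$ by a constant on a cell containing $k$ particles changes $U_I+\lambda B_I$ by $o(1)(1+k)$. The total change is $o(T)$.

Now integrate, dropping the constraint on the total particle number. The integral factorizes over the cells, and the uncovered region contributes $e^{o(T)}$. Using Eq. (S18) and Riemann sums, we bound the upper limit in Eq. (S20) by

$$\frac{C\lambda M}J+\sup_{\ell>2^J}\int\frac1\ell\ln Q_{\ell,\lambda}(b_0(x))\,dx ,$$

where the integral is over $[-A,A]$ or $[0,1]$. Let $J\to\infty$, using the reverse Fatou lemma, and then let $\lambda\to\infty$. This proves the upper bound.

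### D. Lower bound

Fix $0<\delta<1$ and put $\lambda=C_0\delta^{-2}$, with $C_0$ specified below. Constants denoted $C$ or $C_0$ do not depend on $\delta$ or $\ell$.

*Choice of cells.* Let $0<b^*<\bar b$. By the definition of $F_W$ and Eq. (S19), there are arbitrarily large $\ell$, a phase $a$, and a particle number $k$ with $|k-b^*\ell|\le\ell^{2/3}$, for which the $k$-th term of $Q_{\ell,\lambda}(b^*)$ exceeds

$$e^{\ell(F_W(b^*)-\delta)} .\tag{S21}$$

Fix such a choice with $\ell$ large in terms of $b^*$ and $\delta$. The bound persists for every background, constant or not, whose values lie in a small enough open interval $O(b^*)$ around $b^*$. We take this interval shorter than $1/\ell$.

A *block* is such a cell together with a margin of length $\ell'=\lceil\delta\ell\rceil$ on each side. Its length is an integer, so consecutive blocks have the same phase.

On the circle, take $b^*=n$ and tile all but a bounded length by blocks of phase $a$.

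On the line, assume for the moment that $F_W$ is continuous on $(0,\infty)$, and shrink $O(b^*)$ so that $F_W$ varies on it by at most $\delta$. By compactness, all but measure $\delta$ of $\{\rho>0\}$ is covered by finitely many disjoint closed subintervals, each mapped by $b_0$ into some $O(b^*)$. Tile the dilation by $T$ of each subinterval with the corresponding blocks, up to a bounded length.

In both cases, for large $N$, the part of $\{b>0\}$ outside the cells has measure at most $C\delta T$.

*Trial configurations.* Put $k$ particles in each cell, at arbitrary positions. Place the remaining particles by the filling rule, with the following density $\nu$:

- outside the blocks, $\nu=b$;
- on a cell and within distance one of it, $\nu=0$;
- on the rest of its two margins, $\nu=\big(\int_{\rm block}b-k\big)/(2\ell'-2)$.

For large $\ell$ the last value lies in $[b^*/2,2b^*]$, and each margin has mass at least one. The total mass of $\nu$ is the number of remaining particles, which is at most $C\delta T$. Each $J_j$ has boundedly many components. The filling particles have no $g$-interaction with particles in cells, and $\zeta$ vanishes at every particle.

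*Energy of the trial configurations.* On the circle, measure $h$ and $\mathcal N$ from the end of a block. Let $u$ be the continuous function that vanishes outside the blocks, equals $-D_I/2$ and $D_I/2$ at the left and right ends of each cell $I$, and is linear on cells and margins. Put $v=h-u$.

The background varies by at most $1/\ell$ on a block, so $|v|\le C$ outside the interiors of the cells. Inside $I=[p,q)$,

$$v(y)=v(p)+h(y)-h(p)-D_I(y-p)/\ell,$$

and there is a similar formula based at $q$. Hence

$$\int_I\frac{v(y)^2\,dy}{1+\operatorname{dist}(y,\partial I)}\le C(B_I+\ln\ell).\tag{S22}$$

For any function $\phi$ and any family of disjoint intervals, the pairs $y,y'$ that do not lie in a common interval satisfy

$$\iint_{y'-y>1}\frac{(\phi(y')-\phi(y))^2}{(y'-y)^2}\,dy\,dy'\le C\int_X\frac{\phi(y)^2\,dy}{1+\operatorname{dist}(y)}.\tag{S23}$$

Here $\operatorname{dist}(y)$ is the distance to the boundary of the interval containing $y$, and is zero if there is none.

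Apply Eq. (S23) to $v$, with the family consisting of the cells and the bounded gaps in the support of $b$. On each gap $v$ is a bounded constant, so the gap costs $O(\ln T)$. Outside the convex hull of the support, $v=0$. By Eq. (S22), pairs not in a common cell contribute at most $C\sum_I(B_I+\ln\ell)+C\delta T$.

On a block, $u$ has Lipschitz constant at most $|D_I|/(\delta\ell)$ and vanishes at both ends. Estimate pairs within a block directly, and apply Eq. (S23) to the other pairs. The total for $u$ is at most $C\delta^{-2}\sum_ID_I^2$.

We may assume $\ln\ell\le\delta\ell$. Since $D_I^2\le4B_I$, we obtain

$$U\le\sum_I\big(U_I+C_0\delta^{-2}B_I\big)+C\delta T,$$

which fixes $C_0$. On the trial configurations $h$ is bounded independently of $N$, so $\mathcal E=O(T)$ and Eq. (S18) applies. Integrating over these configurations and their labellings, and using Eq. (S21), gives

$$\liminf\frac1T\ln\mathcal Z[W]\ge\int F_W(b_0(x))\,dx-C\delta .$$

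Now let $\delta\to0$.

### E. Results

On the circle we did not use continuity. Thus $T^{-1}\ln\mathcal Z[W]\to F_W(n)$ along every sequence with $N/T\to n>0$.

Given $n_i\to n$, choose $N_i,T_i\ge i$ such that $N_i/T_i$ is within $1/i$ of $n_i$, and $T_i^{-1}\ln\mathcal Z[W]$ is within $1/i$ of $F_W(n_i)$. Then $N_i/T_i\to n$, so $F_W(n_i)\to F_W(n)$. This is the continuity assumed on the line. Equation (S20) and Theorem 2 follow. ∎

## III. Pfaffian approach

The case $\beta=2$ is Eq. (36) of Ref. [5], which also uses a decomposition into residue classes modulo $t$. The log-gas in a periodic potential was studied earlier by Forrester (see Ref. [17] and references therein), and we claim no novelty for this kind of reduction. The step needed here is the evaluation of the blocks.

### A. The SFF in determinant form

We use de Bruijn's identities [18]. For $N$ functions with $N$ even,

$$\int_{x_1<\dots<x_N}\det[\varphi_p(x_j)]\,d^Nx=\operatorname{Pf}\Big[\iint\operatorname{sgn}(x'-x)\varphi_p(x)\varphi_{p'}(x')\,dx\,dx'\Big].\tag{S24}$$

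For $2N$ pairs of functions,

$$\int\det[\varphi_p(x_j),\psi_p(x_j)]\,d^Nx=N!\operatorname{Pf}\Big[\int(\varphi_p\psi_{p'}-\varphi_{p'}\psi_p)\,dx\Big].\tag{S25}$$

Let $W(\theta)=2+2\cos t\theta$. Its nonzero Fourier coefficients are $\hat W_0=2$ and $\hat W_{\pm t}=1$. The index $p$ runs over $\Lambda_{dN}\subset\mathbb Z+\frac12$.

For $\beta=1$, the density of the ordered angles in $[0,2\pi)$ is proportional to $\det[e^{ip\theta_j}]$. Apply Eq. (S24) with $\varphi_p=We^{ip\theta}$, and use

$$\operatorname{sgn}\theta=\frac1{\pi i}\sum_{u\in\mathbb Z+1/2}\frac{e^{iu\theta}}u\qquad(|\theta|<2\pi).$$

For $\beta=4$, the density is proportional to $\det[e^{ip\theta_j},pe^{ip\theta_j}]$ and the weight is $W^2$. Apply Eq. (S25), and use

$$\tfrac12(p+p')\widehat{W^2}_{p-p'}=\sum_uu\,\hat W_{u-p}\hat W_{u-p'},$$

which follows from the symmetry $u\mapsto p+p'-u$.

In both cases, square the Pfaffian, replace $p'$ by $-p'$, and divide by the value at $W=1$. With $\gamma=-1$ for $\beta=1$ and $\gamma=1$ for $\beta=4$, this gives

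$$K^\circ(t)^2=\frac{\det\big[\sum_{u\in\mathbb Z+1/2}u^\gamma\,\hat W_{u-p}\hat W_{u-p'}\big]_{p,p'}}{\prod_pp^\gamma}.\tag{S26}$$

The matrix is block diagonal over residue classes modulo $t$. There are $r$ classes of size $q+1$, whose centres form $\Lambda_r$. The other $t-r$ classes have size $q$, and their centres form $\Lambda_{t-r}$. Empty classes contribute $D_\beta(0,c)=1$.

### B. Evaluating the blocks

Consider a class of size $M-2$ and centre $ct$, and divide all indices by $t$. The block becomes $A\,\operatorname{diag}(u^\gamma)A^{\mathsf T}$, where $u\in c+\Lambda_M$ and the rows of $A$ are the translates of $(1,2,1)$.

After alternating the signs of the columns, the kernel of $A$ is spanned by the vectors $1$ and $u$. The maximal minors of $A$ are proportional, up to sign, to the complementary $2\times2$ minors of this basis. Deleting the first two columns gives minor one. Hence deleting columns $u<u'$ gives a minor of modulus $u'-u$.

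By Cauchy–Binet, the block contributes to Eq. (S26) the factor

$$\Big(c^2-\frac{(M-1)^2}4\Big)^\gamma\sum_{u<u'}(u-u')^2(uu')^{-\gamma}.$$

Put $S_j=\sum_uu^j$ and $v=(M^2-1)/12$. For $\gamma=-1$ the sum equals

$$S_1S_3-S_2^2=M^2v(c^2-v).$$

For $\gamma=1$ it equals

$$S_1S_{-1}-M^2=-M\sum_{k\in\Lambda_M}\frac k{k+c}=-M\sum_{k\in\Lambda_M\setminus\{0\}}\frac{k^2}{k^2-c^2}.$$

These give $D_1$ and $D_4$ in Eq. (5), and prove Eq. (6).

For fixed rational $N/t=n$, the quantity $t^{-1}\ln K^\circ$ is a midpoint Riemann sum for Eq. (7). The integrand is continuous for $|c|<\frac12$ and has at most logarithmic singularities at $\pm\frac12$, so the sums converge. Both sides of Eq. (7) are continuous in $n>0$, which completes the proof. ∎

## IV. Late-time SFF in the orthogonal class

Let $\phi_j$ be the orthonormal Hermite functions with Gaussian factor $e^{-Nx^2/4}$. They satisfy

$$\phi_j'=\tfrac{\sqrt N}2\big(\sqrt j\,\phi_{j-1}-\sqrt{j+1}\,\phi_{j+1}\big),\qquad\sqrt N\,x\phi_j=\sqrt j\,\phi_{j-1}+\sqrt{j+1}\,\phi_{j+1}.\tag{S27}$$

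Consequently, for fixed $r$, the $r$-th derivative of any unit vector in the span of $\phi_0,\dots,\phi_{N-1}$ has $L^1$ and $L^2$ norms $O(N^r)$.

Let $W=1+\cos t(x-\mu)$ and $(\mathsf e\phi)(x)=\frac12\int\operatorname{sgn}(x-y)\phi(y)\,dy$. For $0\le j,k<N$ define

$$(A_W)_{jk}=\int W\phi_j\,\mathsf e(W\phi_k),\qquad B_{jk}=\int\phi_j\phi_k' .$$

Equation (S24) gives $(K/2^N)^2=\det A_W/\det A_1$.

For even $N$ we have $A_1B=1$, an instance of the relations studied by Widom [19]. To check this, note that $\mathsf e\phi_k'=\phi_k$. By Eq. (S27), it then suffices to show that $\int\phi_j\,\mathsf e\phi_N=0$ for $j<N$. For even $j$ this holds by parity. For odd $j$, the function $\mathsf e\phi_j$ is a combination of $\phi_0,\phi_2,\dots,\phi_{j-1}$, and $\mathsf e$ is antisymmetric.

Next, for $b=\pm1$, repeated integration by parts gives

$$\mathsf e(e^{ibtx}\phi_k)=e^{ibtx}\sum_{r<R}\frac{(-1)^r\phi_k^{(r)}}{(ibt)^{r+1}}+O\big((N/t)^R\big),$$

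uniformly in $x$. Expand both factors $W$ in $A_W$ into the frequencies $at$ and $bt$, with $a,b\in\{0,\pm1\}$.

- The term $a=b=0$ is $A_1$.
- Terms with $a+b\ne0$ are $O((N/t)^R)$ entrywise, by further integration by parts. If $b=0$, first use the antisymmetry of $\mathsf e$.
- The two terms $a=-b=\pm1$ have coefficient $\frac14$ each. Even values of $r$ cancel between them, and $r=1$ gives $B/(2t^2)$.

Choose $R\ge4+2/\delta$. Since $t\ge N^{1+\delta}$, we obtain, in operator norm,

$$A_W=A_1+\frac B{2t^2}+O\Big(\frac{N^3}{t^4}\Big).$$

As $\|B\|\le N$, it follows that

$$2\ln\frac K{2^N}=\ln\det(A_WB)=\frac{\operatorname{Tr}B^2}{2t^2}+O\Big(\frac{N^5}{t^4}\Big).$$

Equation (S27) gives $\operatorname{Tr}B^2=-N^2(N-1)/4$, which proves Eq. (8). ∎

## References

[1] Y. Liao, A. Vikram and V. Galitski, Phys. Rev. Lett. **125**, 250601 (2020).

[2] M. Winer, S.-K. Jian and B. Swingle, Phys. Rev. Lett. **125**, 250602 (2020).

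[3] A. Legramandi and N. Talwar, *The moments of the spectral form factor in SYK*, arXiv:2412.18737.

[4] M. O. Flynn, L. Vidmar and T. N. Ikeda, *Single-particle universality of the many-body spectral form factor*, arXiv:2410.07306.

[5] T. N. Ikeda, L. Vidmar and M. O. Flynn, Phys. Rev. B **111**, 144312 (2025); arXiv:2410.08269.

[6] I. V. Krasovsky, Duke Math. J. **139**, 581 (2007).

[7] T. Assiotis and J. Najnudel, arXiv:2602.08739.

[8] R. Chhaibi, P.-L. Méliot, J. Najnudel and A. Nikeghbali, arXiv:2611.02205.

[9] P. Deift, T. Kriecherbauer and K. T.-R. McLaughlin, J. Approx. Theory **95**, 388 (1998).

[10] K. Johansson, Duke Math. J. **91**, 151 (1998).

[11] P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390**, 1017 (2022).

[12] I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002).

[13] S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).

[14] E. Sandier and S. Serfaty, Probab. Theory Relat. Fields **162**, 795 (2015).

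[15] T. Leblé and S. Serfaty, Invent. Math. **210**, 645 (2017).

[16] G. M. Graf and D. Schenker, Commun. Math. Phys. **174**, 215 (1995).

[17] P. J. Forrester, *Exact results for correlations in a two-component log-gas*, J. Stat. Phys. **59**, 57 (1990).

[18] N. G. de Bruijn, J. Indian Math. Soc. **19**, 133 (1955).

[19] H. Widom, J. Stat. Phys. **94**, 347 (1999).
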